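# One-Sided Boundary Probabilities for Empirical Processes Indexed by Sets: A Converse of the Convex Distance Inequality

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the probability that an empirical measure stays below a given boundary on every set of a countable class. For Poisson samples, minus its logarithm is bounded above and below by multiples of one expectation: the least sum of squares of the weights that must be taken off the sample points to bring the sample under the boundary. The class, the law and the nonnegative boundary are arbitrary. The constants are universal, except that in one direction the sample size is multiplied by $1-\varepsilon$, at the price of a factor $\varepsilon^{-5}$; some such change is necessary. The result carries over to samples of fixed size when the union of the class has probability bounded away from one. Under that assumption we bound the exponent for Vapnik-Červonenkis classes by the capacity function. We also find its order for the square root boundary on orthants, half spaces and rectangles, with cutoffs down to $1/n$.

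## I. Introduction

Let $X_1,X_2,\dots$ be independent with law $P$ on $(X,\mathscr A)$, let $P_n$ be the empirical measure, and put $\nu_n=n^{1/2}(P_n-P)$. For a class $\mathscr C\subset\mathscr A$ and a boundary $b:\mathscr C\to[0,\infty)$, consider
$$p_n=\mathbb P[P_n(C)\le b(C)\text{ for all }C\in\mathscr C]. \tag{1.1}$$
The choice $b=P+n^{-1/2}q(P)$ corresponds to the supremum of the empirical process with weight $q$. The choice $b=\beta P$ corresponds to the supremum of the ratio $P_n/P$.

Alexander (1987) asked how high a boundary must be if it is to be respected with probability near one. For Vapnik-Červonenkis (VC) classes his answer involves the *capacity function*
$$g(t)=t^{-1}P\Big(\bigcup\{C\in\mathscr C:P(C)\le t\}\Big)\vee1 . \tag{1.2}$$
(He measures sets by their variance, where we use $P(C)$.) He interprets $g(t)$ as a count of the disjoint sets of size $t$ for which the class has room, and obtains exact rates for classes that he calls full. Giné and Koltchinskii (2006) extended much of this to classes of functions.

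These results bound $1-p_n$, and they give no information when the boundary lies below the sample modulus of $\nu_n$. For such boundaries, the interpretation of $g$ suggests that each of the $g(t)$ sets, at each scale $t$, should cost a constant factor. This would give
$$-\log p_n\approx\int g(t)\,\frac{dt}{t}. \tag{1.3}$$
We ask what the correct count is for an arbitrary class and an arbitrary boundary.

For the uniform distribution function there are exact formulas, beginning with Daniels (1945). Beyond one dimension, most of what is known concerns Gaussian processes. Csáki et al. (2000) and Li and Shao (2004) treat the Brownian sheet, and Dembo and Mukherjee (2017) treat processes with regularly varying correlations. Mourtada (2026) gives a quantitative characterization of Gaussian small ball probabilities.

For (1.1) itself there are three general tools. The inequality of Harris (1960) bounds the Poisson version of $p_n$ from below by a product over the sets, and is wasteful when the sets overlap heavily. The sprinkling inequality of Aizenman et al. (1983) gives a lower bound if a few deletions suffice to meet the constraints, but it lowers the mean of the sample measure by a constant factor relative to the boundary. The description of positive empirical processes by Park and Pham (2024) loses a constant factor in the boundary. The last two therefore cannot see boundaries within $O(n^{-1/2})$ of $P$.

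Our answer is as follows. Give $X_i$ the weight $1-u_i$, and choose $u_i\in[0,1]$ with $\sum u_i^2$ as small as possible subject to the weighted sample respecting the boundary. Let $\Delta$ be the mean of this minimum. The convex distance inequality of Talagrand (1995) shows that $-\log p_n$ is at least of order $\Delta$. Theorem 2.1 gives the converse, with an arbitrarily small relative change in the sample size. It holds for Poisson samples with no restriction on the countable class, and for fixed $n$ if the union of the class has probability bounded away from one. In Alexander's setting this last condition holds for the small sets of the class whenever $tg(t)\to0$.

Thus a probability which may be exponentially small is determined by a convex program solved on a *typical* sample. The Gaussian and Poisson ranges are covered together, and no entropy or fullness condition enters. In Sect. III we show that (1.3) is correct for two of Alexander's three examples, and misses an iterated logarithm in the third. We do not treat two-sided boundaries, for which the analogous statement is false (Remark 2.4).

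The proof has three parts.

1. We attach small continuous marks to the sample points and reveal their binary digits in stages. The error of each stage is corrected by biasing the next. The corrections are nonnegative, and this makes their cost decrease geometrically.
2. Corrections that are too large are replaced by deletions. Hypercontractivity (Bonami 1970) bounds the entropy of the deleted set without a logarithmic loss.
3. A convex dynamic program removes the marks.

Correction in stages is familiar from feedback coding (Schalkwijk and Kailath 1966) and from drift representations of entropy (Lehec 2013). The use of Pinsker's inequality one coordinate at a time follows Marton (1996).

Throughout, $Lx=\log\max(x,e)$, and $K$ denotes a constant, universal unless stated otherwise, whose value may change.

## II. An Inequality

Let $\mathscr F$ be a countable family of measurable functions $f:X\to[0,\infty)$, and let $b:\mathscr F\to[0,\infty)$. Sets are identified with their indicators. Let $E$ be the set on which some $f\in\mathscr F$ is positive, and put
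$$p_n=\mathbb P[P_nf\le b(f)\text{ for all }f\in\mathscr F].$$

A *Poisson sample of mean size* $\lambda$ consists of $X_1,\dots,X_N$, where $N$ is an independent Poisson variable with mean $\lambda$. Write $\Pi_\lambda=\sum_{i\le N}\delta_{X_i}$ and
$$H(\lambda)=-\log\mathbb P[\Pi_\lambda f\le\lambda b(f)\text{ for all }f\in\mathscr F].$$
A *repair* of $x_1,\dots,x_m$ is a vector $u\in[0,1]^m$ such that
$$\sum_{i\le m}(1-u_i)f(x_i)\le\lambda b(f)\quad\text{for all }f\in\mathscr F. \tag{2.1}$$
The repairs form a nonempty compact convex set. Define
$$D_\lambda(x_1,\dots,x_m)=\min\Big\{\sum u_i^2:u\text{ is a repair}\Big\},\qquad \Delta(\lambda)=\mathbb E\,D_\lambda(X_1,\dots,X_N).$$
The function $D_\lambda$ is measurable. Indeed, for finite $\mathscr F$ it is lower semicontinuous in the numbers $f(x_i)$, and the general case is an increasing limit. When $\lambda$ is varied, $b$ is held fixed.

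**Theorem 2.1.** *Let $K_0=2^{30}$. For all $P,\mathscr F,b$ as above, all $\lambda>0$ and all $0<\varepsilon\le\frac12$,*
$$\tfrac14\Delta(\lambda)\le H(\lambda)\le K_0\,\varepsilon^{-5}\Delta((1-\varepsilon)\lambda). \tag{2.2}$$
*If $P(E)<1$, then for all $n\ge1$,*
$$\exp\Big(-\frac{K_0\,\varepsilon^{-5}\Delta((1-\varepsilon)n)}{1-P(E)}\Big)\le p_n\le2\exp(-\Delta(n)/4). \tag{2.3}$$

The first inequality in (2.2) is a form of Talagrand's. The second is the main result. It matters that $\varepsilon$ can be small, since for the boundary $b=\beta P$ the exponent $H$ may vary exponentially with $\lambda$.

The quantity $\Delta$ is the expected supremum of an empirical process. Put
$$\varphi(y)=\min_{0\le u\le1}\{u^2+(1-u)y\},$$
which equals $y-y^2/4$ for $0\le y\le2$ and equals $1$ for $y\ge2$. The minimax theorem, applied to the Lagrangian of (2.1), gives
$$\Delta(\lambda)=\mathbb E\sup_w\Big\{\Pi_\lambda\,\varphi\Big(\sum_f w_ff\Big)-\lambda\sum_f w_f\,b(f)\Big\}, \tag{2.4}$$
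where $w$ ranges over nonnegative weights of finite support. So any sample-dependent choice of $u$ bounds the probability from below, and any sample-dependent choice of $w$ bounds it from above. By Theorem 2.1, both methods are sharp up to the stated losses.

Here is a consequence which involves only probabilities. Permitting $k$ outliers changes the exponent by only a constant factor and a multiple of $k$. A union bound over the outliers would give a multiple of $k\log\lambda$.

**Corollary 2.2.** *Let $0<\varepsilon\le\frac12$, $\lambda'=(1-\varepsilon)\lambda$ and $k\ge0$. Let $G_k$ be the event that $\Pi_{\lambda'}$, after the removal of at most $k$ points, gives each $f\in\mathscr F$ mass at most $\lambda'b(f)$. Then*
$$H(\lambda)\le K_0\,\varepsilon^{-5}\big(2k-8\log\mathbb P(G_k)\big).$$

Theorem 2.1 is deduced from a statement about the discrete cube. Products and inequalities of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. A set $A\subset[0,\infty)^N$ is *decreasing* if $0\le y'\le y\in A$ implies $y'\in A$. Let $Y^\theta$ have $N$ independent coordinates, each equal to $1/\theta$ with probability $\theta$ and to $0$ otherwise.

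**Theorem 2.3.** *Let $A\subset[0,\infty)^N$ be nonempty, closed, convex and decreasing. Let $0<\varepsilon\le\frac12$ and $\theta=(1-\varepsilon)/2$. Then*
$$-\log\mathbb P[Y^{1/2}\in A]\le K_0\,\varepsilon^{-5}\,\mathbb E\min\{|u|^2:u\in[0,1]^N,\ Y^\theta(1-u)\in A\}.$$

*Remark 2.4.* (a) One cannot take $\varepsilon=0$ in (2.2). Let $\mathscr F$ consist of one set $C$, with $\lambda P(C)=v<1$ and $\lambda b(C)=1-v$. Then $H(\lambda)=v$, while
$$\Delta((1-\varepsilon)\lambda)\le v(\varepsilon+v)^2+v^2.$$
Letting $v\to0$ shows that the factor in (2.2) must be at least $\varepsilon^{-2}$. We do not know the best power of $\varepsilon$.

(b) The condition $P(E)<1$ cannot be dropped from (2.3). If $\mathscr F=\{C,C^c\}$, $b=P$ and $nP(C)$ is not an integer, then $p_n=0$, although $\Delta$ is finite. This example is a two-sided boundary for $\nu_n(C)$. Such boundaries meet arithmetic obstructions which fractional weights do not detect.

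## III. The Square Root Weight Function

In this section $\mathscr F=\mathscr C$ is a countable class of sets, $\tau\ge0$, and
$$p_n=\mathbb P[\nu_n(C)\le\tau P(C)^{1/2}\text{ for all }C\in\mathscr C]. \tag{3.1}$$
For $\tau=0$ this is a ballot problem: $P_n$ is to be dominated by $P$ throughout the class. Let
$$\varrho(C,C')=P(C\cap C')/(P(C)P(C'))^{1/2}.$$

For $G,\kappa,J\ge1$, say that a class has *type* $(G,\kappa,J)$ if there is $t>0$ with the following properties:

- each of its sets has probability at least $t$;
- its union has probability at most $Gt$;
- it is the union of at most $J$ subclasses, called *blocks*, each of whose unions has probability at most $\kappa t$.

**Theorem 3.1.** *Suppose $P(E)\le\frac12$.*

(i) *If $\mathscr C$ is a VC class of index $V$ and is a finite union of classes of types $(G_k,\kappa_k,J_k)$, then*
$$-\log p_n\le K\sum_kG_k\big(VL\kappa_k+L(J_k/G_k)\big).$$

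(ii) *If $\mathscr C$ is a VC class of index $V$ and $0<\gamma\le P(C)\le\alpha$ for all $C\in\mathscr C$, then*
$$-\log p_n\le KV\int_\gamma^{4\alpha}g(t)\,Lg(t)\,\frac{dt}t .$$

(iii) *Let $\mathscr D\subset\mathscr C$ be finite. Suppose that $nP(C)\ge1$ and $\sum_{C'\in\mathscr D}\varrho(C,C')\le\kappa$ for all $C\in\mathscr D$. Then, with $c(\tau)>0$ depending only on $\tau$,*
$$-\log p_n\ge c(\tau)|\mathscr D|/\kappa-1 .$$

For disjoint sets one has $\kappa=1$ in (iii). We now turn to the three examples of Alexander (1987). In each, the constraints on a finite weighted sample are equivalent to those given by the sets with rational parameters, by approximation from outside. So countability is no restriction.

**Corollary 3.2.** *Fix $d\ge1$ and $\tau\ge0$. There are $\alpha=\alpha(d)>0$ and $\gamma_0=\gamma_0(d,\tau)>0$ such that the following hold for $n^{-1}\le\gamma\le\gamma_0$, with constants depending only on $d$ and $\tau$.*

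(i) *If $P$ is uniform on $[0,1]^d$ and $\mathscr C$ consists of the orthants $[0,x]$ with $\gamma\le P(C)<\alpha$, then*
$$-\log p_n\asymp(L\gamma^{-1})^d .$$

(ii) *If $P$ is a nondegenerate normal law on $\mathbb R^d$ and $\mathscr C$ consists of the closed half spaces with $\gamma\le P(C)<\alpha$, then*
$$-\log p_n\asymp(L\gamma^{-1})^{(d+1)/2}.$$

(iii) *If $P$ is uniform on $[0,1]^d$ and $\mathscr C$ consists of the closed axis-parallel rectangles in $[0,\frac12]^d$ with $P(C)\ge\gamma$, then*
$$-\log p_n\asymp\begin{cases}\gamma^{-1},&d=1,\\ \min(n,\ \gamma^{-1}LL\gamma^{-1}),&d\ge2.\end{cases}$$

Without the cutoff $\gamma$, the capacity functions of these classes have orders $(Lt^{-1})^{d-1}$, $(Lt^{-1})^{(d-1)/2}$ and $t^{-1}$ respectively. Thus (1.3) is correct in (i) and (ii). Part (i) is the empirical counterpart of the estimate of Li and Shao (2004) for the Brownian sheet. Part (iii) shows that the capacity function alone does not determine the exponent.

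## IV. Proof of the Inequality

We write KL for relative entropy. We use its chain rule, its decrease under measurable maps, Pinsker's inequality, and the variational formula
$$-\log\mathbb E\,e^{-\phi}=\min_Q\{\mathbb E_Q\phi+\mathrm{KL}(Q\,\|\,\mathbb P)\}.$$
A sign with mean $\pm\beta$ has relative entropy at most $\beta^2$ with respect to a fair sign.

A polynomial is *multilinear* if it is affine in each variable. For such a polynomial $\psi$, let $\|\psi\|$ be the Euclidean norm of its coefficients. This is also its $L^2$ norm at independent fair signs. The value of a multilinear map at a point of $[-1,1]^N$ is a convex combination of its values at the vertices.

Fix $0<\varepsilon\le\frac12$, and put $r=2+\varepsilon/12$. The first lemma is a form of Bonami's inequality.

**Lemma 4.1.** *Let $z_1,\dots,z_N$ be independent and centered, with $|z_j|\le2$ and $\mathbb Ez_j^2\le1-\varepsilon/4$. Then $(\mathbb E|\psi(z)|^r)^{1/r}\le\|\psi\|$ for every multilinear $\psi$.*

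*Proof.* By Taylor's formula,
$$|1+t|^r\le1+rt+\tfrac12r(r-1)t^2(1+|t|)^{r-2}.$$
Also $(1+2|\beta|)^2\le5(1+\beta^2)$, and $\frac12r(r-1)5^{(r-2)/2}\le e^{3(r-2)}=e^{\varepsilon/4}$. Hence
$$\mathbb E|1+\beta z_j|^r\le1+\beta^2(1+\beta^2)^{r/2-1}\le(1+\beta^2)^{r/2}.$$
By homogeneity and continuity this proves the case $N=1$. In general write $\psi=\psi_0+z_N\psi_1$. The case $N=1$ and Minkowski's inequality give
$$\|\psi(z)\|_{L^r}^2\le\|\psi_0^2+\psi_1^2\|_{L^{r/2}}\le\|\psi_0\|_{L^r}^2+\|\psi_1\|_{L^r}^2,$$
and the lemma follows by induction. □

The next lemma divides one correction among infinitely many scales.

**Lemma 4.2.** *Let $B\subset\mathbb R^N$ be closed and convex, and suppose that $z'\le z\in B$ implies $z'\in B$. Let $h_0:\mathbb R^N\to\mathbb R^N$ be multilinear, with $h_0(z)\ge0$ and $z-h_0(z)\in B$ for all $z\in[-1,1]^N$. Then there are multilinear maps $h_1,h_2,\dots$, nonnegative on $[-1,1]^N$, such that*
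$$\|h_{k,i}\|^2\le(3/4)^k\|h_{0,i}\|^2\quad\text{for all }k\ge0,\ i\le N, \tag{4.1}$$
*and, for every sequence $z_0,z_1,\dots$ in $[-1,1]^N$,*
$$\frac14\sum_{k\ge0}2^{-k}\big(z_k-h_k(z_k)-3h_k(0)\big)\in B. \tag{4.2}$$

*Proof.* Define $h_{k+1}$ by its values at the vertices $\sigma\in\{-1,1\}^N$:
$$h_{k+1}(\sigma)=\tfrac32\big(h_k(\tfrac23\sigma)-h_k(0)\big)_+ .$$
Let $W_l$ be the sum of the squared coefficients of degree $l$ in $h_{k,i}$. Since $h_{k,i}\ge0$ at the vertices,
$$\sum_l(-1)^lW_l=\mathbb E\,h_{k,i}(\sigma)h_{k,i}(-\sigma)\ge0$$
for fair signs $\sigma$. Thus $W_1\le\frac12\|h_{k,i}\|^2$. It follows that
$$\|h_{k+1,i}\|^2\le\sum_{l\ge1}(\tfrac23)^{2l-2}W_l\le W_1+\tfrac49\big(\|h_{k,i}\|^2-W_1\big)\le\tfrac{13}{18}\|h_{k,i}\|^2,$$
which gives (4.1).

Next put
$$F_k(z)=(\tfrac23)^k(z-h_k(z))-\sum_{j<k}(\tfrac23)^jh_j(0).$$
By hypothesis, $F_0$ maps the cube into $B$. The definition of $h_{k+1}$ gives $F_{k+1}(\sigma)\le F_k(\frac23\sigma)$ at each vertex. Since $F_{k+1}$ is multilinear, induction shows that every $F_k$ maps the cube into $B$.

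The point in (4.2) is the convex combination $\sum_k\frac14(\frac34)^kF_k(z_k)$. All the series converge absolutely by (4.1), and $B$ is closed. □

The third lemma passes from continuous weights to two-valued ones.

**Lemma 4.3.** *Let $A$ be as in Theorem 2.3. Let $U_1,\dots,U_N$ be i.i.d. with values in $[0,4]$, with mean $1$, and with $\mathbb P[U_i>0]=\vartheta<\frac12$. Put $a=(1-2\vartheta)^{-2}$. Then*
$$\mathbb P[Y^{1/2}\in A]\ge\mathbb P[U\in A]^{8a}.$$

*Proof.* For a convex nondecreasing $\phi:[0,\infty)\to[0,\infty]$, define
$$T\phi=\inf_{0\le u\le1}\big\{u^2+\vartheta\,\phi((1-u)/\vartheta)+(1-\vartheta)\phi(0)\big\}.$$
We claim that
$$-a^{-1}\log\mathbb E\,e^{-a\phi(Y_1^{1/2})}\le T\phi\le-8\log\mathbb E\,e^{-\phi(U_1)/8}. \tag{4.3}$$
If $\phi(0)=\infty$, all three terms are infinite. Otherwise we may assume $\phi(0)=0$.

For the first inequality, fix $u$. If $u>1-2\vartheta$, then
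$$-\log\mathbb Ee^{-a\phi(Y_1^{1/2})}\le\log2\le au^2.$$
If $u\le1-2\vartheta$, then $(1-u)/\vartheta\ge2$, so convexity gives $\vartheta\phi((1-u)/\vartheta)\ge(1-u)\phi(2)/2$. The variational formula, applied with the law on $\{0,2\}$ of mean $1-u$, gives
$$-\log\mathbb Ee^{-a\phi(Y_1^{1/2})}\le a(1-u)\phi(2)/2+u^2.$$
Since $a\ge1$, the first inequality follows in both cases.

For the second, let $\mu$ be the law of $U_1$, and let $Q$ be the law with density proportional to $e^{-\phi/8}$ with respect to $\mu$. The right side of (4.3) equals $\int\phi\,dQ+8\,\mathrm{KL}(Q\|\mu)$. The density is nonincreasing, so $Q(0,\infty)\le\vartheta$, and the mean of $Q$ is $1-u$ for some $u\in[0,1]$. Pinsker's inequality gives $u^2\le8\,\mathrm{KL}(Q\|\mu)$. The measure $\vartheta^{-1}Q|_{(0,\infty)}$, completed by an atom at $0$, is a probability measure with mean $(1-u)/\vartheta$. Hence $\vartheta\phi((1-u)/\vartheta)\le\int\phi\,dQ$ by Jensen's inequality. This proves (4.3).

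Now let $\Phi_N$ be $0$ on $A$ and $\infty$ elsewhere on $[0,\infty)^N$. Define recursively
$$\Phi_{j-1}(y)=T\Phi_j(y,\cdot),\qquad y\in[0,\infty)^{j-1}.$$
Each $\Phi_j$ is nondecreasing. It is also convex, since partial minimization preserves convexity. By (4.3) and downward induction on $j$,
$$\mathbb P[(y,Y^{1/2}_{j+1},\dots,Y^{1/2}_N)\in A]\ge e^{-a\Phi_j(y)},\qquad \mathbb P[(y,U_{j+1},\dots,U_N)\in A]\le e^{-\Phi_j(y)/8}.$$
Taking $j=0$ finishes the proof. □

*Proof of Theorem 2.3.* Let $\delta$ be the expectation in the theorem. Put
$$M=1/\theta\in(2,4],\qquad \vartheta=(1-\varepsilon/2)/2,\qquad \eta=\varepsilon/4 .$$
Then
$$(1+\eta)/\vartheta\le(1-\varepsilon/2)(1+\varepsilon/4)M\le(1-\varepsilon/4)M. \tag{4.4}$$

*Step 1. A multilinear repair.* For $y\in\{0,M\}^N$, let $u(y)$ be the minimizer of $|u|^2$ subject to $u\in[0,1]^N$ and $y(1-u)\in A$. Let $w_i(y)$ be the value of $u_i$ when the $i$th coordinate of $y$ is set equal to $M$. Then $w_i$ does not depend on $y_i$, and $y(1-w(y))=y(1-u(y))\in A$. Moreover the numbers $\delta_i=\mathbb E\,w_i(Y^\theta)^2$ satisfy
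$$\sum_i\delta_i\le M\delta\le4\delta. \tag{4.5}$$

Extend $w$ multilinearly to $[0,M]^N$. Its values stay in $[0,1]^N$. The map $y\mapsto y(1-w(y))$ is multilinear as well, because $w_i$ does not involve $y_i$. By convexity of $A$,
$$y(1-w(y))\in A\quad\text{for all }y\in[0,M]^N. \tag{4.6}$$

Let $\xi$ have the law of $Y^\vartheta$. Given $\xi$, set
$$B=\{z\in\mathbb R^N:(\xi(1+\eta z))_+\in A\},\qquad h_0(z)=2\eta^{-1}w(\xi(1+\eta z)).$$
The set $B$ is closed, convex, and stable under decreasing coordinates. For $z\in[-1,1]^N$ we have
$$1+\eta(z-h_0(z))\le(1+\eta z)\big(1-w(\xi(1+\eta z))\big).$$
So (4.4) and (4.6) give $z-h_0(z)\in B$. Let $h_k$ be the maps of Lemma 4.2; they depend only on $\xi$.

Let $\sigma$ be a vector of fair signs independent of $\xi$, and put $y=\xi(1+\eta\sigma)$. Its coordinates are independent with mean $1$. By (4.4), the variables $(y_j-1)/(M-1)^{1/2}$ satisfy the hypotheses of Lemma 4.1. As a polynomial in these variables, $w_i$ has coefficient norm $\delta_i^{1/2}$, since the corresponding monomials are orthonormal when $y=Y^\theta$. Jensen's inequality and Lemma 4.1 therefore give
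$$\big(\mathbb E\|h_{0,i}\|^r\big)^{1/r}\le\big(\mathbb E\,h_{0,i}(\sigma)^r\big)^{1/r}\le8\varepsilon^{-1}\delta_i^{1/2}. \tag{4.7}$$

*Step 2. Biased digits.* Under $\mathbb P$, let $\sigma_0,\sigma_1,\dots$ be independent vectors of fair signs, independent of $\xi$. Put
$$\zeta=\frac1{16}\sum_{k\ge0}2^{-k}\sigma_k,\qquad U=\xi(1+\eta\zeta).$$
The coordinates of $U$ satisfy the hypotheses of Lemma 4.3.

Define functions of $(\xi,\sigma_0,\sigma_1,\dots)$ recursively, starting from $\beta_0=0$:
$$z_k=\tfrac14(\sigma_k+\beta_k),\qquad a_k=8\big(h_k(z_k)+3h_k(0)\big),\qquad \beta_{k+1}=a_k\wedge1 .$$
Then $0\le\beta_k\le1$, the coordinates of $z_k$ lie in $[-\frac12,\frac12]$, and
$$\zeta=\frac14\sum_{k\ge0}2^{-k}\big(z_k-\tfrac18\beta_{k+1}\big).$$
Let
$$S=\{i:a_{k,i}>1\text{ for some }k\}.$$
Outside $S$, the vector $\zeta$ agrees with the point (4.2) of $B$. Since $A$ is decreasing, we obtain, for every value of $(\xi,\sigma_0,\sigma_1,\dots)$,
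$$U\,1_{S^c}\in A. \tag{4.8}$$

Define a second law $\mathbb Q$ as follows. The law of $\xi$ is unchanged. Given $\xi,\sigma_0,\dots,\sigma_{k-1}$, the signs $\sigma_{k,i}$ are independent with means $-\beta_{k,i}$.

Under this conditioning, $z_k$ has independent centered coordinates. By Lemma 4.1, and because $h_{k,i}(0)\le\|h_{k,i}\|$, the conditional $L^r$ norm of $a_{k,i}$ is at most $32\|h_{k,i}\|$. Combining this with (4.1) and (4.7),
$$\sum_{k\ge0}\big(\mathbb E_{\mathbb Q}a_{k,i}^r\big)^{2/r}\le2^{18}\varepsilon^{-2}\delta_i . \tag{4.9}$$
The chain rule now gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_{k,i}\mathbb E_{\mathbb Q}\beta_{k,i}^2\le2^{18}\varepsilon^{-2}\sum_i\delta_i . \tag{4.10}$$
Put $\pi_i=\mathbb Q[i\in S]$. Markov's inequality gives $\pi_i\le\sum_k\mathbb E_{\mathbb Q}a_{k,i}^r$. Since $2/r\le1$, (4.9) yields
$$\pi_i^{2/r}\le2^{18}\varepsilon^{-2}\delta_i . \tag{4.11}$$

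*Step 3. The deleted set.* Fix $s\subset\{1,\dots,N\}$. Under $\mathbb P$, the coordinates of $U$ are independent, and each vanishes with probability at least $\frac12$. By (4.8),
$$\mathbb P[S=s]\le\mathbb P[U1_{s^c}\in A]\le2^{|s|}\,\mathbb P[U\in A].$$
Consequently
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\sum_s\mathbb Q[S=s]\log\frac{\mathbb Q[S=s]}{\mathbb P[S=s]}\ge-\mathrm{Ent}_{\mathbb Q}(S)-(\log2)\,\mathbb E_{\mathbb Q}|S|-\log\mathbb P[U\in A],$$
where Ent is Shannon entropy. Use subadditivity of entropy and the bound $\log(1/\pi)\le\frac r{r-2}\pi^{-(r-2)/r}$ to get
$$\mathrm{Ent}_{\mathbb Q}(S)+(\log2)\,\mathbb E_{\mathbb Q}|S|\le\sum_i\big(\pi_i\log(1/\pi_i)+2\pi_i\big)\le26\,\varepsilon^{-1}\sum_i\pi_i^{2/r}.$$
With (4.5), (4.10) and (4.11), this shows that
$$-\log\mathbb P[U\in A]\le2^{25}\varepsilon^{-3}\delta .$$
Finally apply Lemma 4.3, in which $8a=32\varepsilon^{-2}$. □

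*Proof of Theorem 2.1.* We begin with the second inequality in (2.2). Condition on a Poisson sample $X_1,\dots,X_N$ of mean size $2\lambda$, and let
$$A=\Big\{y\in[0,\infty)^N:\sum_iy_if(X_i)\le2\lambda b(f)\text{ for all }f\in\mathscr F\Big\}.$$
This set is nonempty, closed, convex and decreasing.

The points with $Y_i^\theta>0$ form a Poisson sample of mean size $2\theta\lambda$. The condition $Y^\theta(1-u)\in A$ says that $u$ is a repair of these points, with $2\theta\lambda$ in place of $\lambda$ in (2.1). Likewise, the unconditional probability that $Y^{1/2}\in A$ is $e^{-H(\lambda)}$. Apply Theorem 2.3 conditionally and take expectations. Jensen's inequality gives the result.

For the first inequality in (2.2) we use Theorem 4.1.1 of Talagrand (1995). Let $G$ be a measurable subset of a product of $\ell$ probability spaces. Let $d_T(x,G)$ be the distance from $0$ to the convex hull of the vectors $(1_{x_i\ne y_i})_{i\le\ell}$, $y\in G$. The theorem states that
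$$\mathbb P(G)\,\mathbb E\exp(d_T^2/4)\le1 .$$

Adjoin to $X$ a point at which all $f$ vanish. Let each of $\ell>\lambda$ independent coordinates have law $P$ with probability $\lambda/\ell$, and equal the new point otherwise. Let $G$ be the set where $\sum f(y_i)\le\lambda b(f)$ for all $f$. Each vector $(1_{x_i\ne y_i})$ with $y\in G$ is a repair of $x$, and so is every convex combination of such vectors. Hence $D_\lambda\le d_T^2$, and
$$\mathbb ED_\lambda\le-4\log\mathbb P(G).$$
As $\ell\to\infty$, the number of points in $X$ converges in total variation to a Poisson variable of mean $\lambda$. Fatou's lemma gives $\Delta(\lambda)\le4H(\lambda)$.

To deduce (2.3), it suffices to show that, with $p=P(E)$ and $a=1/(1-p)$,
$$e^{-aH(n)}\le p_n\le2e^{-H(n)}. \tag{4.12}$$
The second inequality holds because the constraints are preserved when points are removed, and a Poisson variable of mean $n$ is at most $n$ with probability at least $\frac12$.

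For the first we may assume $p>0$. The probability that $m$ independent points of law $P(\cdot\mid E)$ give each $f$ mass at most $nb(f)$ is nonincreasing in $m$, and equals $1$ at $m=0$. Write it as $\mathbb P[Z\ge m]$, with $Z\in\{0,1,\dots,\infty\}$. Let $B_n$ and $F_n$ be the distribution functions of the binomial $(n,p)$ and Poisson $(np)$ laws. Then
$$p_n=\mathbb EB_n(Z),\qquad e^{-H(n)}=\mathbb EF_n(Z).$$
By Jensen's inequality it is enough to prove $B_n\ge F_n^a$.

This is clear for $n=0$. For the inductive step, fix $k\ge0$ and put $x=F_{n-1}(k-1)/F_{n-1}(k)$. Log-concavity of $F_{n-1}$ gives $F_{n-1}(k-j)\le x^jF_{n-1}(k)$, and so
$$F_n(k)\le e^{-p(1-x)}F_{n-1}(k).$$
By the inductive hypothesis,
$$B_n(k)\ge(1-p+px^a)F_{n-1}(k)^a.$$
It remains to check that $(1-p+px^a)e^{ap(1-x)}\ge1$ on $[0,1]$. Equality holds at $x=1$. The derivative has the sign of $x^{a-1}-(1-p+px^a)$, which is nonpositive by the inequality of weighted means, since $ap=a-1$. □

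*Proof of Corollary 2.2.* Repeat the use of Talagrand's inequality, with $\lambda'$ in place of $\lambda$ and $G_k$ in place of $G$. If $y\in G_k$ has removal set $s(y)$, then $(1_{x_i\ne y_i})\vee1_{s(y)}$ is a repair of $x$. Convex combinations of the vectors $1_{s(y)}$ have norm at most $k^{1/2}$. Thus $D_{\lambda'}\le2d_T^2+2k$, and
$$\Delta(\lambda')\le2k-8\log\mathbb P(G_k).$$
Now apply (2.2). □

## V. Proofs of the General Results on Capacity

Here $b(C)=P(C)+\tau(P(C)/n)^{1/2}$. Since $P(E)\le\frac12$, (2.3) gives
$$\tfrac14\Delta(n)-\log2\le-\log p_n\le K\Delta(n/2). \tag{5.1}$$

We use the relative deviation theorem of Li et al. (2001) in the following form. There is a universal $K_1$ with this property. Let $Q$ be a law with empirical measures $Q_m$, and suppose $Q(C)\ge1/\kappa$ for all $C$ in a countable class of VC index at most $V$. If $0<\eta\le1$ and $m\eta^2/\kappa\ge K_1VL\kappa$, then
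$$\mathbb P[Q_m(C)>(1+\eta)Q(C)\text{ for some }C]\le\exp(-m\eta^2/(K_1\kappa)). \tag{5.2}$$

*Proof of Theorem 3.1* (i). The coordinatewise maximum of repairs for several classes is a repair for their union. So $\Delta$ is subadditive over classes. By (5.1), it suffices to show that for one class of type $(G,\kappa,J)$ and every $\lambda$,
$$\Delta(\lambda)\le KG\Lambda,\qquad\text{where }\Lambda=VL\kappa+L(J/G). \tag{5.3}$$

Let $t$ be as in the definition of type, and put $v=\lambda t$. Let $E_j$ be the union of the $j$th block, and let $R_j$ be the supremum of $\Pi_\lambda(C)/(\lambda P(C))$ over that block. There is a universal $K_2\ge12$ such that
$$\mathbb P[R_j>1+\eta]\le2\exp(-\eta^2v/K_2)\quad\text{if }0<\eta\le1\text{ and }\eta^2v\ge K_2VL\kappa. \tag{5.4}$$

To see this, put $w=\lambda P(E_j)\ge v$ and $m=\lceil(1+\eta/4)w\rceil\le(1+\eta/3)w$. Chernoff's bound gives $\mathbb P[\Pi_\lambda(E_j)>m]\le e^{-\eta^2v/K}$. Off this event, the points in $E_j$ may be taken among $m$ independent points of law $P(\cdot\mid E_j)$. Apply (5.2) with $\eta/3$ in place of $\eta$ and $P(E_j)/t$ in place of $\kappa$, and use $(1+\eta/3)^2\le1+\eta$.

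Let $y^2=4K_2\Lambda$. If $v\le y^2$, deleting all points of $E$ gives $\Delta(\lambda)\le Gv\le Gy^2$.

Suppose then that $v>y^2$, and put $\eta_l=2^ly/v^{1/2}$. Assign to a sample point $x\in E$ the value
$$u(x)=\max_{j:\,x\in E_j}\min(1,(R_j-1)_+),$$
and assign $0$ to the other points. Since $b\ge P$, this is a repair. It satisfies
$$u(x)^2\le\eta_0^2\,1_E(x)+\sum_j1_{E_j}(x)\sum_{l\ge0:\,\eta_l\le1}4\eta_l^2\,1_{[R_j>1+\eta_l]}.$$
We have $\mathbb E\,\Pi_\lambda(E_j)^2\le2(\kappa v)^2$. By the Cauchy-Schwarz inequality and (5.4),
$$\Delta(\lambda)\le Gy^2+8J\kappa y^2\sum_{l\ge0}4^l\exp(-2\cdot4^l\Lambda).$$
The sum is at most $Ke^{-\Lambda}$, and $J\kappa e^{-\Lambda}\le G$. This proves (5.3).

*Proof of* (ii). For $t=2^k\gamma\le\alpha$, the sets with $t\le P(C)<2t$ form a class of type $(2g(2t),2g(2t),1)$. Since $sg(s)$ is nondecreasing, $g(s)\ge g(2t)/2$ for $2t\le s\le4t$. Now sum over $k$ and apply (i).

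*Proof of* (iii). We prove slightly more, for use in Sect. VI. Let $\Pi=\Pi_n$, $v_C=nP(C)$ and $y\ge1$. For $C\in\mathscr D$, define
$$k_C=\lceil v_C+(\tau+y)v_C^{1/2}\rceil,\qquad \chi_C=1_{[\Pi(C)\ge k_C]},\qquad \chi_C^+=1_{[\Pi(C)+1\ge k_C]}.$$
Put $F=\sum_{C\in\mathscr D}\chi_Cv_C^{-1/2}1_C$.

If $\chi_C=1$, every repair has $\sum_{X_i\in C}u_i\ge yv_C^{1/2}$. Hence
$$y\sum_C\chi_C\le\sum_iu_iF(X_i)\le|u|\,(\Pi F^2)^{1/2}.$$
For the Poisson process,
$$\mathbb E\,\Pi(C\cap C')\chi_C\chi_{C'}=nP(C\cap C')\,\mathbb E\chi_C^+\chi_{C'}^+.$$
Taking expectations and applying the Cauchy-Schwarz inequality, we obtain
$$\Delta(n)\ge\frac{y^2\big(\sum_C\mathbb E\chi_C\big)^2}{\sum_{C,C'}\varrho(C,C')\,\mathbb E\chi_C^+\chi_{C'}^+}. \tag{5.5}$$

If $1\le y\le v_C^{1/2}$, then for a constant $K_\tau$ depending only on $\tau$,
$$\mathbb E\chi_C\ge\exp(-K_\tau y^2),\qquad \mathbb E\chi_C^+\le(\tau+4)\,\mathbb E\chi_C . \tag{5.6}$$
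Indeed, write $v=v_C$. Stirling's formula gives $\mathbb P[\Pi(C)=k]\ge e^{-1}k^{-1/2}\exp(-(k-v)^2/v)$ for $k\ge v$. Summing over the $\lceil v^{1/2}\rceil$ integers starting at $k_C$ gives the first bound. The second follows from $\mathbb P[\Pi(C)=k-1]=(k/v)\mathbb P[\Pi(C)=k]$ and $k_C\le(\tau+3)v$.

Take $y=1$. The denominator in (5.5) is at most $\kappa|\mathscr D|$. So (iii) follows from (5.1) and (5.6). □

## VI. Proofs for Examples

In this section constants may depend on $d$ and $\tau$. In (i) and (ii), choose $\alpha$ so small that the union of the class has probability at most $\frac12$, and $\alpha<0.1$.

*Proof of Corollary 3.2* (i). For $a\in\mathbb Z_+^d$, group together the orthants $[0,x]$ with $2^{-a_i-1}<x_i\le2^{-a_i}$ for all $i$. Each group has type $(2^d,2^d,1)$. It is empty unless $\sum a_i\le\log_2\gamma^{-1}$. Theorem 3.1 (i) gives the upper bound.

For the lower bound, let $\mathscr D$ consist of the orthants in $\mathscr C$ with corners $(2^{-a_1},\dots,2^{-a_d})$. Their number has order $(L\gamma^{-1})^d$. For two of them,
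$$\varrho=2^{-\sum_i|a_i-a_i'|/2},$$
so the row sums of $\varrho$ are bounded. Apply Theorem 3.1 (iii). □

*Proof of* (ii). By affine invariance we may take $P=N(0,I)$. Write $C_{s,e}=\{x:x\cdot e\ge s\}$ for unit vectors $e$, and let $\bar\Phi$ be the standard normal tail. Let $m$ be the largest integer with $\bar\Phi(m^{1/2})\ge\gamma$, so that $m\asymp L\gamma^{-1}$. Let $V_j$ be a maximal $j^{-1/2}$-separated subset of the unit sphere. Then $|V_j|\asymp j^{(d-1)/2}$.

For $1\le j\le m$ and $e_0\in V_j$, group together the $C_{s,e}$ with $j\le s^2<j+1$ and $|e-e_0|\le j^{-1/2}$. These groups cover $\mathscr C$. Write $x=x_1e_0+x'$ with $x'\perp e_0$. A point in the union of the group satisfies
$$|x'|\ge j\qquad\text{or}\qquad x_1\ge j^{1/2}-|x'|j^{-1/2}.$$
The normal hazard rate is at most $2j^{1/2}$ on $(-\infty,j^{1/2}]$. So the union has probability at most
$$P[|x'|\ge j]+\bar\Phi(j^{1/2})\,\mathbb Ee^{2|x'|}\le K\bar\Phi((j+1)^{1/2}).$$
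Each group therefore has type $(K,K,1)$. There are $O(m^{(d+1)/2})$ groups, and the upper bound follows.

For the lower bound take
$$\mathscr D=\{C_{\sqrt j,\,e}:m/2\le j\le m,\ e\in V_j\},$$
which has cardinality of order $m^{(d+1)/2}$. In this range $\bar\Phi(j^{1/2})\asymp m^{-1/2}e^{-j/2}$. Consider two members with parameters $(j,e)$ and $(j',e')$, where $j\le j'$.

Bounding the intersection by the smaller set gives $\varrho\le Ke^{-(j'-j)/4}$. The intersection also lies in $\{x:x\cdot(e+e')\ge2j^{1/2}\}$, and $4/|e+e'|^2\ge1+|e-e'|^2/4$. This gives
$$\varrho\le K\exp\big((j'-j)/4-m|e-e'|^2/16\big).$$
The geometric mean of these two bounds, with weights $\frac34$ and $\frac14$, is
$$K\exp\big(-(j'-j)/8-m|e-e'|^2/64\big).$$
Since each $V_j$ is $m^{-1/2}$-separated, the row sums of $\varrho$ are bounded. Apply Theorem 3.1 (iii). □

*Proof of* (iii). Consider the rectangles with $t\le P(C)<2t$. Put two of them in the same block if their side lengths lie in the same intervals $(2^{-a_i-1},2^{-a_i}]$, and their lower corners lie in the same dyadic box with sides $2^{-a_i}$. There are at most $K(Lt^{-1})^{d-1}$ possible vectors $a$, and at most $t^{-1}$ boxes for each. The union of a block has volume at most $Kt$.

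These rectangles thus form a class of type $(t^{-1},K,Kt^{-1}(Lt^{-1})^{d-1})$. Summing over $t=2^k\gamma$ in Theorem 3.1 (i) gives the upper bound $K\gamma^{-1}$ for $d=1$, and $K\gamma^{-1}LL\gamma^{-1}$ for $d\ge2$. Also $-\log p_n\le Kn$, by (5.1) and $\Delta(\lambda)\le\lambda$.

For $d=1$, the lower bound follows from Theorem 3.1 (iii) with disjoint intervals.

Let $d\ge2$. Choose $t=2^{-k}\in[\gamma,2\gamma)$, and put $v=nt\ge1$. With $K_\tau$ as in (5.6), let
$$y^2=1\vee\big(v\wedge(Lk/(4K_\tau))\big).$$
For sets of probability $t$, write $\pi=\mathbb E\chi_C$ and $\pi^+=\mathbb E\chi_C^+$, and put $m=\lceil1/\pi\rceil$. By (5.6), $m^2\le k-d+1$ if $\gamma_0$ is small enough.

For each $a\in\{m,2m,\dots,m^2\}$, tile $[0,\frac12]^d$ by dyadic boxes with sides
$$2^{-a},\quad 2^{-(k-d+2-a)},\quad \tfrac12,\dots,\tfrac12 .$$
Each tiling consists of $G=2^{-d}/t$ boxes of volume $t$. Let $\mathscr D$ be the family of all $mG$ boxes. For a fixed $C\in\mathscr D$, the sum of $\varrho(C,C')$ over any one tiling equals $1$.

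Suppose $C$ and $C'$ come from different tilings and overlap in positive measure. Then each is divided into at least $2^m$ congruent pieces, one of which is $C\cap C'$. The conditional expectations of $\chi_C^+$ given the counts in the individual pieces are independent and have equal variances. By Bessel's inequality, each has variance at most $2^{-m}\pi^+$. The same holds for $C'$. Since $\chi_C^+$ and $\chi_{C'}^+$ are conditionally independent given $\Pi(C\cap C')$,
$$\mathbb E\chi_C^+\chi_{C'}^+\le(\pi^+)^2+2^{-m}\pi^+ .$$

By (5.6) and $m\pi\le2$, the denominator of (5.5) is therefore at most
$$mG\big(\pi^++m(\pi^+)^2+m2^{-m}\pi^+\big)\le KmG\pi .$$
The numerator is $y^2(mG\pi)^2$, and $m\pi\ge1$. Hence
$$\Delta(n)\ge y^2G/K\ge K^{-1}\min(n,\gamma^{-1}LL\gamma^{-1}).$$
The lower bound follows from (5.1). □
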